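# The Price of Attention in Generalization Bounds for Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Liao, Urtasun and Zemel proved PAC-Bayes margin bounds for graph neural networks and asked whether their analysis extends to attention. We determine how far it extends for single-head graph attention networks (GATs). Normalize the features and weight matrices, and let $\kappa$ bound the attention vectors. Up to polynomial factors, the sample complexity of $l$-layer GATs grows with depth as $(1+\Theta(\kappa^2))^l$. The lower bound holds for every $\kappa>0$, even on trees of maximum degree four. If the attention scores depend only on differences of node states, the maximum degree $d-1$ creates a threshold: the growth is polynomial when $d\kappa^2$ is small, and exponential when $d\kappa^2$ is large and $\kappa\le1$. Above this threshold, width-$h$ networks of depth $O(\kappa^{-2}\log h)$, with all Frobenius norms at most two, shatter $\Omega(h^2)$ inputs at an inverse polylogarithmic margin.

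## 1 Introduction

Graph neural networks update each node by aggregating the states of its neighbors. In a graph convolutional network (GCN), the graph fixes the aggregation weights. In a GAT (Veličković et al., 2018), they are computed from the current states.

Margin bounds for the first kind of model are well developed. Following Neyshabur et al. (2018), Liao et al. (2021) showed that a GCN needs at most $d^{l-1}$ times as many samples as the corresponding bound for a fully connected network prescribes. Ju et al. (2023) removed this factor for smooth activations, and Sun and Lin (2024) removed it for ReLU. Yi (2026) and Liang et al. (2026) refine the analysis further for GCNs and message passing networks.

The discussion of Liao et al. asks whether the analysis survives attention. Lipschitz estimates for one attention layer are known (Kim et al., 2021; Dasoulas et al., 2021; Castin et al., 2024). Multiplying such estimates gives bounds exponential in depth, as in Edelman et al. (2022) for transformers and Gany et al. (2026) for the stability of GATs. It is not evident that this cost is real, since attention takes convex combinations and never increases the largest norm of a state. We know of no earlier lower bound that settles the matter.

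In this paper we prove three results.

1. A PAC-Bayes bound holds for GATs with $(1+8\kappa^2)^{l-1}$ in place of $d^{l-1}$. For *relative* attention, whose scores depend on differences of states, the factor is $1$ when $d\kappa^2\le1/16$.
2. For GATs, a factor $(1+c\kappa^2)^{l-1}$ is necessary for every $\kappa>0$ and $d\ge5$, up to polynomial terms.
3. For relative attention with $\kappa\le1$, such a factor is necessary once $d\kappa^2\ge C$. This holds at margins that are only polynomially small.

The upper bound rests on the observation that attention amplifies a perturbation only where neighboring states differ, and averaging different states loses norm. Balancing the two effects gives the rate $\kappa^2$, whereas multiplying single-layer estimates gives $\kappa$. For the lower bounds, we use graphs of polynomial growth that carry a bounded, nonconstant, stationary state. The kink of the LeakyReLU score makes this state unstable.

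Section 2 fixes the setting. Section 3 states the bounds and compares them with earlier ones, and Section 4 discusses limitations. Full proofs are in the appendix.

## 2 Background

### 2.1 Analysis Setup

We study graph classification as in Liao et al. (2021). We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The letters $c,C$ denote positive absolute constants that may change between occurrences. We assume the following.

- **A1.** The training set $S$ consists of $m\ge2$ independent draws $(A,X,y)$ from a distribution $\mathcal D$.
- **A2.** The hidden dimensions and the number of classes are at most $h$.
- **A3.** Every row of $X$ lies in the unit ball of $\mathbb R^{h_0}$.
- **A4.** Graphs are simple, have maximum degree at most $d-1$, and have at most $n\le\infty$ nodes.

### 2.2 Graph Attention Networks (GATs)

**GATs.** Let $\mathcal N_u$ consist of $u$ and its neighbors, and let $\psi(t)=\max(t,t/5)$. Starting from $H_0=X$, layer $k\le l-1$ computes $z_v=H_{k-1}[v,:]W_k$ and

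$$
\alpha_{uv}=\frac{e^{\psi(a_k\cdot z_u+b_k\cdot z_v)}}{\sum_{v'\in\mathcal N_u}e^{\psi(a_k\cdot z_u+b_k\cdot z_{v'})}},\qquad
H_k[u,:]=\mathrm{ReLU}\Big(\sum_{v\in\mathcal N_u}\alpha_{uv}z_v\Big).
$$

The output $f_w(X,A)$ is the mean of the rows of $H_{l-1}W_l$. We call the network **relative** if $a_k=-b_k$ for every $k$.

Let $\mathcal H_\kappa$ be the class with $\|W_k\|_2\le1$ and $|a_k|+|b_k|\le\kappa$ for all $k$. Let $\mathcal F_\kappa\subset\mathcal H_\kappa$ also require $\|W_k\|_F\le2$. The normalization loses no generality. If $X$ or $W_k$ is divided by $s>0$ and the attention vectors from that point on are multiplied by $s$, the output is divided by $s$. Thus features of norm at most $B$ and arbitrary weights correspond to

$$
\kappa=\max_k B(|a_k|+|b_k|)\prod_{j\le k}\|W_j\|_2,
$$

with the margin divided by $B\prod_k\|W_k\|_2$.

**Margin loss and sample complexity.** The margin of an example is $f_w[y]-\max_{j\ne y}f_w[j]$. Let $L_{\mathcal D,\gamma}$ and $L_{S,\gamma}$ be the population and empirical probabilities that it is at most $\gamma$. For binary classification, let $m^*$ be the least $m$ such that, for every $\mathcal D$, with probability at least $3/4$ every network in the class satisfies $L_{\mathcal D,0}\le L_{S,\gamma}+1/4$.

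A class **$\gamma$-shatters** $M$ inputs if it realizes every binary labeling of them with margin greater than $\gamma$. This implies $m^*>M/2$. Indeed, take $\mathcal D$ uniform on the inputs, with a constant label. If $m\le M/2$, some network fits the sample and misclassifies every unseen input. Choosing the labels at random shows, in the same way, that any learning algorithm has expected error at least $1/4$ on some labeling.

### 2.3 Background of PAC-Bayes Analysis

**Theorem 2.1** (McAllester, 2003; Liao et al., 2021, Theorem 2.1). *Fix a prior $P$, $\gamma>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every posterior $Q$ satisfies*

$$
\mathbb E_{w\sim Q}L_{\mathcal D,\gamma}(f_w)\le\mathbb E_{w\sim Q}L_{S,\gamma}(f_w)+\sqrt{\frac{D_{\rm KL}(Q\|P)+\log(2m/\delta)}{2(m-1)}}.
$$

## 3 Generalization Bounds

### 3.1 PAC-Bayes Bounds of GATs

Set $\Gamma=(1+8\kappa^2)^{l-1}$. **For relative networks with $d\kappa^2\le1/16$, the next two statements hold with $\Gamma=1$.**

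**Lemma 3.1** (GAT Perturbation Bound). *Let $w\in\mathcal H_\kappa$ and $\eta\le1/(2l)$. Obtain $w'$ by adding $U_k,a_k',b_k'$ to $W_k,a_k,b_k$. Suppose that $\max_v|X[v,:]U_1|\le\eta$, that $\|U_k\|_2\le\eta$ for $k\ge2$, and that $|a_k'|,|b_k'|\le\kappa\eta$. Then*

$$
|f_{w'}(X,A)-f_w(X,A)|\le9l\eta\sqrt\Gamma.
$$

The proof compares the squared perturbation of a state $z$ with $8-|z|^2$. Averaging increases this quantity by the variance of the averaged states, which pays for part or all of the amplification.

**Theorem 3.2** (GAT Generalization Bound). *Fix $\gamma\in(0,1]$ and $\delta,\epsilon\in(0,1)$, and put $\bar h=h+\min(h_0,\log n)+\log(l/\epsilon)$. With probability at least $1-\delta$, every $w\in\mathcal H_\kappa$ satisfies*

$$
L_{\mathcal D,0}(f_w)\le L_{S,\gamma}(f_w)+2\epsilon+C\sqrt{\frac{\Gamma l^2\bar h\,\big(l+\sum_k\|W_k\|_F^2\big)}{\gamma^2m}+\frac{\log(m/\delta)}m}.
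$$

### 3.2 Lower Bounds of GATs

Throughout, $R=l+\kappa+1/\kappa$.

**Theorem 3.3** (GAT Lower Bound). *For every $\kappa>0$ and $l\ge4$, there is a tree with maximum degree four and at most $R^C$ nodes that has the following property. For every $0<\gamma\le R^{-Cl}$, the networks in $\mathcal F_\kappa$ of hidden dimension three $\gamma$-shatter*

$$
M\ge\frac{(1+c\kappa^2)^{l-1}}{R^C\gamma^2}
$$

*feature matrices on this tree, with $h_0=M+3$.*

The tree has four arms, and each of two state coordinates varies along one pair of arms. A perturbation of either coordinate moves the scores on the two sides of the kink by different amounts, and so perturbs the other coordinate. Alternating their roles closes a feedback loop. At length scale $r$, the loop gains order $\kappa/r$ per layer and loses order $1/r^2$ to diffusion. We take $r$ of order $1/\kappa$.

### 3.3 Lower Bounds of Relative GATs

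By Theorem 3.2, relative attention with small $\kappa$ cannot behave this way at degree four. It becomes unstable at degree of order $\kappa^{-2}$, and there we obtain a much larger margin.

**Theorem 3.4** (Relative GAT Lower Bound). *Let $0<\kappa\le1$, $d\kappa^2\ge C$ and $l\ge4$. Let $h_0,h\ge5$ satisfy $h_0h^6\le(1+c\kappa^2)^l$. There is a graph with maximum degree at most $d-1$ and at most $R^C$ nodes on which the relative networks in $\mathcal F_\kappa$ shatter $(h_0-4)(h-2)$ feature matrices at margin $\gamma=R^{-C}$.*

This graph is bipartite. Its alternating mode is damped by the self-loops at rate $1/d$ and driven by the kink at rate $\kappa^2$. The first layer stores one label in each of $(h_0-4)(h-2)$ tiny weights, and the later layers amplify the label that the input selects.

### 3.4 Comparison with Other Bounds

For fixed $l,\kappa,d$, let $\Gamma^*$ be the supremum of

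$$
\frac{\gamma^2m^*}{h+\min(h_0,\log n)+\log l}
$$

over $\gamma\in(0,1]$ and $h,h_0,n$. It measures the true cost of depth.

**Corollary 3.5.** *Fix $\kappa>0$ and let $l$ be sufficiently large. For $\mathcal F_\kappa$ and $d\ge5$,*

$$
R^{-C}(1+c\kappa^2)^{l-1}\le\Gamma^*\le Cl^3(1+8\kappa^2)^{l-1}.
$$

*For the relative networks in $\mathcal F_\kappa$, the same inequalities hold if $\kappa\le1$ and $d\kappa^2\ge C$, whereas $\Gamma^*\le Cl^3$ if $d\kappa^2\le1/16$.*

*Proof.* The upper bounds follow from Theorem 3.2 with $\epsilon=1/16$ and $\delta=1/4$. The lower bounds follow from Theorem 3.3, and from Theorem 3.4 with $h=5$ and the largest admissible $h_0$. ∎

| Model | Exponential factor in the sample complexity | Source |
|---|---|---|
| GCN | at most $d^{l-1}$ | Liao et al. (2021) |
| GCN | none | Ju et al. (2023); Sun and Lin (2024) |
| GAT, $d\ge5$ | $(1+\Theta(\kappa^2))^{l-1}$ | Theorems 3.2, 3.3 |
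| Relative GAT, $d\kappa^2\le1/16$ | none | Theorem 3.2 |
| Relative GAT, $d\kappa^2\ge C$, $\kappa\le1$ | $(1+\Theta(\kappa^2))^{l-1}$ | Theorems 3.2, 3.4 |

**Max node degree.** The factor $d^{l-1}$ of Liao et al. suffices for GATs when $\kappa^2\le(d-1)/8$. If $h$ counts hidden dimensions only, it is insufficient when $d\ge5$ and $\kappa^2\ge Cd$.

**Max dimension.** The degree-free GCN bounds do not extend to attention even if $h$ includes the input dimension. Fix $\kappa\le1$ and $d\ge C/\kappa^2$, and take $h_0=h$ and $l=\Theta(\kappa^{-2}\log h)$ in Theorem 3.4. Those bounds would give $m^*\le h\,\mathrm{polylog}\,h$, but $m^*=\Omega(h^2)$. Theorem 3.2 shows that this order of depth is also necessary to shatter $\Omega(h^2)$ inputs at margin $1/\mathrm{polylog}\,h$.

**Earlier lower bounds.** Ju et al. (2023) obtain exponential growth for a linear network with an unnormalized adjacency matrix, where the states themselves grow exponentially. In our constructions every state stays in the unit ball.

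## 4 Discussion

The PAC-Bayes analysis extends to single-head attention at a cost of $1+\Theta(\kappa^2)$ per layer, and no other analysis can avoid this cost under the same assumptions. For relative attention, the maximum degree decides whether the cost appears, although the aggregation is normalized.

These are worst-case results. The absolute constants in the upper and lower bounds are far apart, and the polynomial factors are not optimized. Three questions remain. (1) Does Theorem 3.3 hold at polynomially small margins? (2) What is the critical value of $d\kappa^2$? (3) How does the rate change with several heads?

## A Appendix

### A.1 PAC-Bayes Results

**Lemma A.1.** *Consider $j$ consecutive attention layers of a network in $\mathcal H_\kappa$, on inputs whose rows have norm at most $2$. In the maximum row norm, their Lipschitz constant is at most $\sqrt{2(1+8\kappa^2)^j}$. It is at most $\sqrt2$ if the layers are relative and $d\kappa^2\le1/16$.*

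*Proof.* Join two inputs at distance $D$ by a segment parametrized by $[0,1]$. All quantities in the network are Lipschitz along it, so they are simultaneously differentiable almost everywhere. A dot denotes the derivative at such a point.

Put $V(z)=8-|z|^2$, which lies in $[4,8]$ for every state. We track the inequality

$$
|\dot z_v|^2\le\Lambda V(z_v)\quad\text{for all }v. \tag{1}
$$

It holds for the input with $\Lambda=D^2/4$. Multiplication by $W_k$ and ReLU preserve it, since they increase neither $|z|$ nor $|\dot z|$.

For the aggregation at $u$, let $\mathbb E$ denote averaging over $v$ with weights $\alpha_{uv}$, and let $e_v=\psi(a_k\cdot z_u+b_k\cdot z_v)$. Put $F=\mathbb Ez_v$ and $s^2=\mathbb E|z_v-F|^2$. The usual covariance formula for the derivative of softmax is $\dot F=\mathbb E\dot z_v+\mathbb E[\dot e_v(z_v-F)]$. Together with (1), it gives

$$
|\dot F|\le|\mathbb E\dot z_v|+s\,(\mathbb E\dot e_v^2)^{1/2},\qquad
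\mathbb E|\dot z_v|^2\le\Lambda\,(V(F)-s^2). \tag{2}
$$

**General case.** We have $|\dot e_v|\le\kappa\sqrt{8\Lambda}$. By (2) and Cauchy–Schwarz,

$$
|\dot F|^2\le\Lambda\Big(\sqrt{V(F)-s^2}+\sqrt8\,\kappa s\Big)^2\le\Lambda(1+8\kappa^2)V(F).
$$

Thus each layer multiplies $\Lambda$ by at most $1+8\kappa^2$.

**Relative case.** Here $|b_k|\le\kappa/2$, so $e_u=0$ and $e_v\le2\kappa\le1/2$. Hence $\alpha_{uu}\ge1/(2d)$. Put $\tau^2=\mathbb E|\dot z_v-\mathbb E\dot z_v|^2$. Then $|\dot z_u-\mathbb E\dot z_v|^2\le2d\tau^2$, and

$$
\mathbb E\dot e_v^2\le\frac{\kappa^2}4\,\mathbb E|\dot z_v-\dot z_u|^2\le\frac{\kappa^2}4(1+2d)\tau^2\le\frac{\tau^2}{16}.
$$

Since $|\mathbb E\dot z_v|^2+\tau^2=\mathbb E|\dot z_v|^2$, (2) and Cauchy–Schwarz give

$$
|\dot F|^2\le\Lambda(1+s^2/16)(V(F)-s^2)\le\Lambda V(F).
$$

Thus $\Lambda$ does not increase.

In both cases, the lemma follows from $V\le8$ by integrating along the segment. ∎

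**Proof of Lemma 3.1.** Replace the parameters of $w$ by those of $w'$ one layer at a time, from first to last. In every intermediate network, all states and all vectors $z_v$ have norm at most $(1+\eta)^l\le2$.

Replacing layer $k<l$ changes each $z_v$ by at most $2\eta$ and each score by at most $2\kappa\eta+4\kappa\eta$. Softmax is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$, because $\mathbb E|\dot e_v-\mathbb E\dot e_v|\le\max_v|\dot e_v|$. Each output row of the layer therefore changes by at most $(2+12\kappa)\eta$.

The remaining attention layers number at most $l-2$ and are unperturbed, so Lemma A.1 applies to them. We have $2+12\kappa\le6\sqrt{1+8\kappa^2}$ in general, and $2+12\kappa\le5$ when $d\kappa^2\le1/16$. In either case the network output changes by at most $6\sqrt{2\Gamma}\,\eta$. Replacing the readout costs at most $2\eta$. Summing over layers proves the lemma. ∎

**Proof of Theorem 3.2.** Let $P$ be a centered Gaussian with independent coordinates, of variance $\sigma^2$ on matrix entries and $\kappa^2\sigma^2$ on attention entries. Let $Q$ be its translate by $w$. Then

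$$
D_{\rm KL}(Q\|P)\le\frac{l+\sum_k\|W_k\|_F^2}{2\sigma^2}.
$$

A standard Gaussian $p\times q$ matrix has spectral norm above $\sqrt p+\sqrt q+t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001). Fix an input, and apply this to each perturbation in Lemma 3.1. For the first layer, apply it either to $U_1$ or to each of the at most $n$ vectors $X[v,:]U_1$, whichever gives the better bound.

With $\eta=\gamma/(40l\sqrt\Gamma)$ and $\sigma=\eta/(C\sqrt{\bar h})$, a union bound shows that the hypotheses of Lemma 3.1 hold with probability at least $1-\epsilon$. The margin then changes by less than $\gamma/2$. As in Langford and Shawe-Taylor (2002), averaging over inputs gives

$$
L_{\mathcal D,0}(f_w)\le\mathbb E_QL_{\mathcal D,\gamma/2}+\epsilon,\qquad
\mathbb E_QL_{S,\gamma/2}\le L_{S,\gamma}(f_w)+\epsilon.
$$

The prior depends on neither $w$ nor $S$, so Theorem 2.1 at margin $\gamma/2$ completes the proof. ∎

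### A.2 Graph Results

Both lower bounds use the following sequence. For an integer $r\ge10$, let $\mu_j=1$ for $0\le j<2r$, and let $\mu_j=3^i$ for $2^ir\le j<2^{i+1}r$, $i\ge1$. Then

$$
\frac{\mu_j}{\mu_{j-1}}\in\{1,3\},\qquad\mu_j\le(1+j)^2,\qquad\sum_{j\ge0}\frac1{\mu_j}=4r. \tag{3}
$$

The number of edges between consecutive levels of our graphs will be proportional to $\mu_j$. This is the classical way to combine polynomial volume with finite electrical resistance (see Lyons and Peres, 2016). Finite resistance permits a bounded stationary state, and polynomial volume limits the loss in the mean readout.

### A.3 GAT Results

**Proof of Theorem 3.3.** Put $\theta=\kappa/30$, $r=10+\lceil9000/\theta\rceil$, $T=l-1$ and $N=r+2T+1$.

**The tree.** We first work on an infinite tree. The root has four children, which begin the east, west, north and south arms. A node at depth $j\ge1$ has $\mu_j/\mu_{j-1}$ children. The root and the nodes of the east and west arms are called horizontal.

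Let $Y(j)=\sum_{i<j}1/(4r\mu_i)\in[0,1]$. At depth $j$, let $p^*$ equal $Y(j)$ on the east arm, $-Y(j)$ on the west arm, and zero elsewhere. Define $q^*$ in the same way using the north and south arms. Let $\mathsf P$ denote uniform averaging over $\mathcal N_u$. The increments around each node sum to zero, so $\mathsf Pp^*=p^*$ and $\mathsf Pq^*=q^*$.

**The dynamics.** Let $\phi_0$ be the indicator of depth at most $r$. For small $\tau>0$, consider the two initial states

$$
(p,q)=(p^*,q^*)\pm\tau(\phi_0,\phi_0).
$$

At an odd step $t\le T$, aggregate both coordinates using the scores

$$
\psi\big(\tau\lambda_t(p_v-p_u)+\theta q_u\big).
$$

At an even step, exchange the roles of $p$ and $q$. The numbers $\lambda_t>0$ are chosen below, independently of $\tau$ and of the sign.

We show by induction that each run has the form $(p^*,q^*)+\tau(\dot p,\dot q)+O(\tau^2)$. By symmetry, it suffices to consider an odd step.

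If $u$ is not horizontal, then $p^*$ vanishes on $\mathcal N_u$. The scores at $u$ differ from one another by $O(\tau^2)$, so both first-order terms are updated by $\mathsf P$.

If $u$ is horizontal, then $q_u^*=0$. By positive homogeneity, the scores are $\tau e_v+O(\tau^2)$, where $e_v=\psi(\lambda_t(p_v^*-p_u^*)+\theta\dot q_u)$. Expanding softmax gives

$$
\dot p_u^{\rm new}=(\mathsf P\dot p)_u+\frac1{|\mathcal N_u|}\sum_{v\in\mathcal N_u}e_v(p_v^*-p_u^*),\qquad
\dot q_u^{\rm new}=(\mathsf P\dot q)_u. \tag{4}
$$

The corresponding sum for $q$ vanishes. Its only nonzero increments occur at the root, whose north and south children have equal $e_v$ and opposite values of $q^*$. This completes the induction.

Choose $\lambda_t=1+4r\mu_N\theta\max|\dot q_u|$, where the maximum is over both runs and all depths at most $N$. On every horizontal edge within depth $N$, the argument of $\psi$ in $e_v$ then has the sign of $p_v^*-p_u^*$ in both runs.

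Let $D^p,D^q$ be the differences between the first-order terms of the two runs. They start at $2\phi_0$ and vanish beyond depth $r+t$ after $t$ steps. The slopes of $\psi$ differ by $4/5$, and the increments of $p^*$ around a node sum to zero. Subtracting the two instances of (4) therefore gives

$$
(D^p,D^q)\longmapsto(\mathsf PD^p+GD^q,\ \mathsf PD^q),\qquad
G(u)=\frac{4\theta}{5|\mathcal N_u|}\sum_{v\in\mathcal N_u}(p_v^*-p_u^*)_+. \tag{5}
$$

All coefficients are nonnegative. On horizontal nodes of depth at most $r$, we have $G\ge g:=\theta/(25r)$.

**Exponential growth.** Write $x=\text{depth}/r$. For $x\le1$, let $\phi=(1-x)^2(1+5x)$ on horizontal nodes and $\phi=(1-x)^2$ on the others. For $x>1$, let $\phi=0$. Then $0\le\phi\le4/3$. Let $\phi'$ be the same function with the two pairs of arms exchanged.

The function $\chi=\mathsf P\phi-\phi$ satisfies the following.

- At the root, $\chi=\frac25(r^{-1}-8r^{-2}+5r^{-3})\ge2/(3r^2)$.
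- On the north and south arms with $0<x<1$, $\chi=2/(3r^2)$.
- On the east and west arms with $0<x<1$, $\chi=(10x-6)/r^2$.
- For $x\ge1$, $\chi\ge0$.

Hence $\chi\ge\phi/(2r^2)-7r^{-2}\mathbf 1_Z$, where $Z$ consists of the horizontal nodes with $0<x<2/3$. The set $Z'$ of horizontal nodes with $x\le4/5$ contains $Z$ and its neighbors. Consequently,

$$
\mathsf P^2\phi=\phi+\chi+\mathsf P\chi\ge\rho^2\phi-14r^{-2}\mathbf 1_{Z'},\qquad\rho^2:=1+\frac1{2r^2}.
$$

On $Z'$, we have $G\phi'\ge g/25\ge14/r^2$ by the choice of $r$. Thus

$$
\mathsf P^2\phi+G\phi'\ge\rho^2\phi. \tag{6}
$$

Suppose that $D^q\ge s\phi'$ and $D^p\ge(s/\rho)\mathsf P\phi$ before an odd step. This holds initially with $s=1$. By (5) and (6), after the step $D^p\ge s\rho\phi$ and $D^q\ge s\mathsf P\phi'$. This is the same hypothesis with the roles exchanged and $s$ replaced by $s\rho$.

After $T$ steps, let $D$ be $D^p$ if $T$ is odd and $D^q$ otherwise. Then $D\ge0$ everywhere, and $D\ge\rho^T$ at the root. Applying (5) at the root alone also gives $D\ge g^T$ there. Put $\bar\rho=\max(\rho,g)$. If $\theta\le1000$, then $r\le20000/\theta$. If $\theta>1000$, then $r\le19$ and $g\ge\theta/475>2$. In both cases $\bar\rho^2\ge1+c\kappa^2$.

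**Truncation and remainder.** Cut the tree at depth $N$. By (3), it has $n\le R^C$ nodes. The two final states differ only within depth $r+T$, and there they agree with the states on the infinite tree.

By (4) and the choice of $\lambda_t$, all $\lambda_t$ and all first-order terms are at most $R^{Cl}$. If $\tau\lambda_t\le\theta/3$, one step is $C(1+\theta)$-Lipschitz and introduces a new remainder of at most $R^{Cl}\tau^2$. The final remainder is therefore at most $R^{Cl}\tau^2$. For $\tau\le R^{-C'l}$ with a large absolute constant $C'$, the means of the coordinate corresponding to $D$ in the two runs differ by more than $2\tau\bar\rho^T/(3n)$.

**Shattering.** Let $M=\lfloor1/(2\tau^2)\rfloor$. In the $i$-th input, node $u$ has feature

$$
(p_u^*+2,\ q_u^*+2,\ 1,\ \phi_0(u)\mathbf e_i)\in\mathbb R^{M+3},
$$

which has norm at most $5$. Given signs $s_1,\dots,s_M$, let $W_1$ copy the first three coordinates and send $\mathbf e_i$ to $\tau s_i(1,1,0)$. Then $\|W_1\|_F\le2$. Let $W_2=\dots=W_{l-1}=I_3$.

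Using the constant coordinate, the scores above are realized with $|a_t|+|b_t|\le\sqrt5\,\theta+2\tau\lambda_t\le3\theta$. All states remain positive, so ReLU acts as the identity. The $i$-th input therefore follows the run with sign $s_i$.

Let the first output be the mean of the chosen coordinate minus the midpoint of its two possible values, and let the second output be zero. Then $\|W_l\|_F\le5$, and the margin exceeds $\tau\bar\rho^T/(3n)$.

Finally, divide $X,W_1,W_l$ by $5,2,5$ respectively, and multiply the attention vectors by $10$. The network now lies in $\mathcal F_\kappa$, and its margin exceeds $\tau\bar\rho^T/(150n)$. Given $\gamma\le R^{-Cl}$, take $\tau=150n\gamma/\bar\rho^T$. Then $M\ge\bar\rho^{2T}/(Cn^2\gamma^2)$, as required. ∎

### A.4 Relative GAT Results

**Proof of Theorem 3.4.** Put $\beta=\kappa/162$, $r=\lceil C_0/\beta\rceil$, $T=l-2$ and $N=r+2T+2$. The absolute constant $C_0\ge1$ is fixed below.

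**The graph.** Extend $\mu$ to negative indices by $\mu_{-1-j}=\mu_j$, and put $\bar\mu_j=\min(\mu_{j-1},\mu_j)$. For $|j|\le N$, level $j$ has $n_j=3r^2\bar\mu_j$ nodes. Join levels $j$ and $j+1$ by a simple biregular bipartite graph with $3r^4\mu_j$ edges. Its degrees belong to $\{r^2,3r^2\}$ and do not exceed the level sizes, so it can be built by assigning neighbors cyclically.

The resulting graph has $n\le R^C$ nodes and maximum degree at most $4r^2\le d-1$. States that are constant on each level remain so.

**A stationary state.** Consider scalar states with scores $\psi(\beta(x_v-x_u))$. Let $\Phi$ be one aggregation step, with levels $\pm N$ held fixed for now. If $x$ is increasing and $\Delta_j=x_{j+1}-x_j$, then

$$
\Phi_j(x)=x_j+\frac{\mu_j\Delta_je^{\beta\Delta_j}-\mu_{j-1}\Delta_{j-1}e^{-\beta\Delta_{j-1}/5}}{Z_j}, \tag{7}
$$

where $Z_j=\bar\mu_j/r^2+\mu_je^{\beta\Delta_j}+\mu_{j-1}e^{-\beta\Delta_{j-1}/5}$.

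Set $x^*_{-N}=1$ and $\mu_{-N}\Delta_{-N}=1/(8r)$. Choose each subsequent $\Delta_j>0$ so that the numerator in (7) vanishes. This defines a fixed point $x^*$, and from now on $\Delta_j$ and $Z_j$ refer to it.

The products $\mu_j\Delta_j$ decrease, so (3) gives $\sum_j\Delta_j\le1$. Multiplying their successive ratios gives $\mu_j\Delta_j\ge e^{-6\beta/5}/(8r)$. Thus

$$
1\le x_j^*\le2,\qquad\Delta_j\ge\frac1{16r\mu_j}\ge R^{-C}. \tag{8}
$$

**Linear instability.** Let $\alpha_j^0,\alpha_j^+,\alpha_j^-$ be the three summands of $Z_j$, in order, divided by $Z_j$. They are the attention masses on the node itself, on level $j+1$ and on level $j-1$. Stationarity means $\alpha_j^+\Delta_j=\alpha_j^-\Delta_{j-1}$. The Jacobian $J$ of $\Phi$ at $x^*$, on the levels $|j|<N$, is therefore tridiagonal with

$$
J_{j,j+1}=\alpha_j^+(1+\beta\Delta_j),\quad
J_{j,j-1}=\alpha_j^-\Big(1-\frac{\beta\Delta_{j-1}}5\Big),\quad
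J_{jj}=\alpha_j^0-\frac{4\beta}5\alpha_j^+\Delta_j.
$$

For $|j|\le r+1$, row $j$ sums to one, $\alpha_j^0\le r^{-2}$ and $\alpha_j^+\ge1/3$. By (8), on these levels

$$
J_{jj}\le\frac1{r^2}-\frac\beta{60r}. \tag{9}
$$

Define $\pi_j=Z_j\omega_j$, where $\omega_{-N+1}=1$ and

$$
\frac{\omega_{j+1}}{\omega_j}=e^{6\beta\Delta_j/5}\,\frac{1+\beta\Delta_j}{1-\beta\Delta_j/5}\in[1,e^{3\beta\Delta_j}].
$$

Then $\pi_jJ_{j,j+1}=\pi_{j+1}J_{j+1,j}$, so $J$ is self-adjoint for the norm $|\zeta|_\pi^2=\sum_j\pi_j\zeta_j^2$. Its absolute row sums, and hence its operator norm, are at most $3$. Moreover, $1\le\pi_j\le R^C$ on all levels, and $\pi_j\le20$ for $|j|\le r+1$.

Let $\phi_j=(-1)^j(r-|j|)_+$, and let $\tilde\phi_j=\alpha_j^0\phi_j+\alpha_j^+\phi_{j+1}+\alpha_j^-\phi_{j-1}$. The vector $\tilde\phi$ is supported on $|j|\le r$, and $|\tilde\phi_j+\phi_j|\le1+2/r\le2$. It follows that $|\tilde\phi_j+\tilde\phi_{j+1}|\le5$ and $|\tilde\phi|_\pi^2\ge r^3/16$. Self-adjointness and the row sums give

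$$
\langle\tilde\phi,(I+J)\tilde\phi\rangle_\pi
=\sum_j\pi_jJ_{j,j+1}(\tilde\phi_j+\tilde\phi_{j+1})^2+2\sum_j\pi_jJ_{jj}\tilde\phi_j^2.
$$

The first sum is $O(r)$. It is thus at most $C_1r^{-2}|\tilde\phi|_\pi^2$, where $C_1$ does not depend on $C_0$. Take $C_0=30(C_1+5)$. By (9), the right side is then at most $-3r^{-2}|\tilde\phi|_\pi^2$, and so

$$
|J\tilde\phi|_\pi\ge(1+3/r^2)\,|\tilde\phi|_\pi. \tag{10}
$$

**Nonlinear amplification.** If $|\zeta|_\pi\le\min_j\Delta_j/4$, then $x^*+\zeta$ is increasing. Formula (7) applies on this ball and has second derivatives bounded by an absolute constant. Put $\xi=1/(4Tr^2)$. By (8), we can choose $\eta$ with $R^{-C}\le\eta\le\min_j\Delta_j/4$ such that

$$
|\Phi(x^*+\zeta)-x^*-J\zeta|_\pi\le\xi|\zeta|_\pi\quad\text{whenever }|\zeta|_\pi\le\eta. \tag{11}
$$

Let $\zeta_t=\Phi^t(x^*+\varepsilon\tilde\phi)-x^*$. By continuity, some $\varepsilon>0$ gives $\max_{0\le t\le T}|\zeta_t|_\pi=\eta$. Fix this $\varepsilon$.

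We use the classical log-convexity argument for self-adjoint evolutions. Put $\nu_t=|J\zeta_t|_\pi/|\zeta_t|_\pi$. Cauchy–Schwarz gives $|J^2\zeta_t|_\pi\ge\nu_t^2|\zeta_t|_\pi$. As long as $\nu_t\ge1$, (11) implies

$$
|\zeta_{t+1}|_\pi\ge(\nu_t-\xi)|\zeta_t|_\pi,\qquad
\nu_{t+1}\ge\frac{\nu_t^2-3\xi}{\nu_t+\xi}\ge\nu_t-4\xi.
$$

Starting from (10), induction gives $\nu_t\ge1+2/r^2$ for all $t\le T$. Every step therefore increases the norm by a factor of at least $1+1/r^2$. Since $|\tilde\phi|_\pi\ge r$, $\eta\le1$ and $2T\ge l$,

$$
|\zeta_T|_\pi=\eta,\qquad(\varepsilon r)^2\le(1+r^{-2})^{-l}\le\frac1{h_0h^6}. \tag{12}
$$

The last inequality is the hypothesis of the theorem, because $r^{-2}\ge c\kappa^2$.

**Storing the labels.** Put $h'=h-2$ and $\vartheta_k=2\pi k/h'$. The inputs are indexed by pairs $(i,k)$ with $1\le i\le h_0-4$ and $1\le k\le h'$. In input $(i,k)$, the nodes of level $j$ have feature

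$$
(x_j^*,\ 1,\ \cos\vartheta_k,\ \sin\vartheta_k,\ (\phi_j/r)\mathbf e_i),
$$

which has norm at most $3$. Fix labels $s_{ik}\in\{0,1\}$. Every attention layer keeps the constant coordinate and uses the score $\psi(\beta(x_v-x_u))$ on its first coordinate.

The matrix $W_1$ copies the first two coordinates. For each $k'\le h'$, it also computes the linear function of the feature

$$
\frac1{\sqrt{h'}}\Big[\cos(\vartheta_k-\vartheta_{k'})-\cos(\pi/h')+h'\varepsilon\phi_js_{ik'}\Big].
$$

By (12), $\|W_1\|_F^2\le4+h_0h'^2(\varepsilon r)^2\le5$. On the levels $|j|<N$, aggregation preserves $x^*$ and replaces $\phi$ by $\tilde\phi$.

The difference of cosines is at least $2/h'^2$ if $k'=k$, and at most $-2/h'^2$ otherwise. By (12), $|h'\varepsilon\tilde\phi_j|\le1/h'^2$. Thus only unit $k$ survives ReLU.

Let $W_2$ add $h'^{-1/2}$ times the sum of these units to the first coordinate, and subtract $(1-\cos(\pi/h'))/h'$. This matrix has Frobenius norm at most $2$ and produces

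$$
(x_j^*+\varepsilon s_{ik}\tilde\phi_j,\ 1).
$$

Let $W_3=\dots=W_{l-2}=I_2$, and let $W_{l-1}$ map $(x,1)$ to $(x,1,x-\bar x)$ for a threshold $\bar x\in[1,2]$ chosen below. The first two coordinates stay positive, so layers $2,\dots,l-1$ perform $T$ aggregation steps.

In the actual network the end levels are not held fixed, but this affects only the levels $|j|\ge N-T>r+T$. On $|j|\le r+T$, the final first coordinate is therefore $x^*$ for label zero and $x^*+\zeta_T$ for label one. On all other levels it does not depend on the label.

**Readout.** Put $S_i=\sum_{j>i}n_j\zeta_{T,j}$. Since $S_{j-1}-S_j=n_j\zeta_{T,j}$, (12) gives an index $i_0$ with

$$
|S_{i_0}|\ge\tfrac12\max_j|\zeta_{T,j}|\ge R^{-C}.
$$

Choose $\bar x=(x_{i_0}^*+x_{i_0+1}^*)/2$. As $\eta\le\min_j\Delta_j/4$, adding $\zeta_T$ moves no level across $\bar x$. The mean of $\mathrm{ReLU}(x-\bar x)$ thus takes two values, determined by the label, which differ by $|S_{i_0}|/n\ge R^{-C}$. Let the first output be this mean minus their midpoint, with the appropriate sign, and let the second output be zero.

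The features have norm at most $3$, and $W_1,W_2,W_{l-1},W_l$ have Frobenius norm at most $3$. Divide all five by $3$ and rescale the attention vectors as in Section 2.2. The network remains relative, and $|a_k|+|b_k|\le2\cdot3^4\beta=\kappa$. It lies in $\mathcal F_\kappa$ and realizes the labels with margin greater than $R^{-C}$. ∎
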